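# Truthful opinion exchange in coalitional games: a square-root law and its dependence on the network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who disagree about the values of sub-coalitions have reason to misstate their opinions. We study how much stability must be given up to keep them truthful when lying is free and there is no outside money. Opinions are arbitrary normalized supermodular games. An investor at one node of an undirected network divides the value of the grand coalition, and may withhold it if messages conflict. A sub-coalition's claim is supported if the players who dispute it have total influence at most $\gamma$. The loss of a protocol is the largest fraction of a supported claim that it can leave unpaid.

Honest averaging loses at most $\gamma$. If no player is a cut vertex and every influence is at most $\tau$, we prove that the optimal loss in ex post equilibrium lies between $\sqrt\gamma-2\sqrt\tau$ and $\sqrt{\gamma+\tau}$. The upper bound comes from an explicit rule that discounts each opinion according to the share its holder claims. We also prove a lower bound for every network and match it asymptotically on widely branching hierarchies of bounded depth. For complete trees of depth $L$ with equal influence and growing degree, the optimal loss tends to $\gamma^{1/(L+1)}$. For unanimous claims, we determine the optimal loss up to the square root of a logarithm.

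## I. Introduction

Coalitional game theory is used to divide the proceeds of joint work, from task allocation in multi-agent systems to equity in a new company. The core and the Shapley value both start from an agreed payoff function. In many applications the value of a sub-coalition is never observed, and the only people able to assess it are the ones being paid.

Several models allow players to hold different beliefs about payoffs [2], [3]; see [4] for a survey. Jiang, Roozbehani and Dahleh [1] let players exchange opinions on a network and then pay out the Shapley value of the average opinion. They show that this average does not drift if players bear a cost of lying proportional to their influence. Players still misreport in their equilibrium. They ask for a rule and a communication topology with which an investor can ensure truth-telling, and how the outcome depends on the topology.

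Three other lines of work bear on these questions. One paper [5] makes consensus algorithms faithful by means of taxes. Another, by de Clippel, Moulin and Tideman [6], divides a fixed sum *impartially*, meaning that no report affects its author's share; see also [7], [8]. The rules of [6] respect a division on which everyone agrees, but they discard self-evaluations. Doing so is known to conflict with unanimity in peer rating [9], [10]. We show that it can also cost a sub-coalition half of what everyone concedes to it. Finally, Renou and Tomala [11] characterize, by a 2-connectivity condition, the networks on which every incentive compatible rule can be implemented when a worst outcome is available. To our knowledge, the stability attainable by truthful division has not been determined, either with direct reports or on networks that fail this condition.

This paper measures stability by the *loss*: the worst-case unpaid fraction of a claim that is disputed by players of total influence at most $\gamma$. For supermodular opinions, undirected networks and ex post equilibrium, three phenomena appear.

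First, truthfulness takes a square root. Suppose that no player is a cut vertex and that individual influence vanishes. The optimal loss then tends to $\gamma$ with honest players and to $\sqrt\gamma$ with strategic ones. Neither extra rounds nor randomization helps.

Second, layers of intermediaries raise the order of the root. Let $t_j$ be the influence of player $j$, and let $d_j-1$ be the number of players who individually separate her from the investor. For fixed $\gamma>0$, the solution $\epsilon$ of
$$\sum_j t_j\,\epsilon^{\,d_j+1}=\gamma$$
is an asymptotic lower bound on the loss whenever the influence routed through any one player vanishes. It is the exact limit for widely branching hierarchies of bounded depth.

Third, even unanimous claims cannot be paid in full. If exactly $m\ge6$ players have $d_j=1$, the optimal loss at $\gamma=0$ lies between a constant multiple of $1/\sqrt{m\ln m}$ and $1/\sqrt m$.

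Section II gives the model, the honest benchmark (Proposition 1) and a reduction from protocols to rules (Lemma 1). In Section III, Theorem 1 constructs the truthful rule, Theorem 2 gives the lower bound, and Corollary 1 identifies the asymptotically optimal topologies. Proposition 3 extends the square-root lower bound to Bayesian equilibrium, and Theorem 3 treats unanimous claims. Section IV proves the matching bound for hierarchies (Theorem 4). Section V discusses applications, and Section VI concludes.

## II. Coalitional games and opinion exchange models

### A. Notations and definitions

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of players. For $x\in\mathbb R^N$ write $x(S)=\sum_{i\in S}x_i$. Vector inequalities hold coordinatewise, $e_i$ is the $i$th unit vector, and $a^+=\max\{a,0\}$.

**Definition** (Opinion). An opinion is a function $v:2^N\to[0,1]$ with $v(\emptyset)=0$ and $v(N)=1$ that is supermodular:
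$$v(S\cup T)+v(S\cap T)\ge v(S)+v(T)\quad\text{for all }S,T\subseteq N.$$

The Shapley value $\phi(v)$ is linear in $v$. For supermodular $v$ it lies in the core [12]. Thus, if player $j$ holds the opinion $v_j$, then $p^j=\phi(v_j)$ is a probability vector and
$$p^j(S)\ge v_j(S)\quad\text{for all }S\subseteq N.\tag{1}$$
We call $\alpha_j=p^j_j$ her *self-claim*. Any probability vector $p$ is identified with the additive opinion $S\mapsto p(S)$, whose Shapley value is $p$.

Player $j$ has a publicly known *influence* $t_j>0$, with $t(N)=1$. As in [1], $t$ may be the stationary vector of a linear consensus process. The average opinion is $\hat v=\sum_jt_jv_j$.

### B. Coalitional game

The Bayesian core of [1] honors any claim made by even one player, and it is empty as soon as two players claim everything for themselves. We ask that claims with wide support be honored.

**Definition 1.** Fix $\gamma\in[0,1)$. A *claim* $(S,c)$, with $S\subseteq N$ and $c\geq0$, is *supported* if
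$$t(\{j:v_j(S)<c\})\le\gamma.$$
A *rule* assigns to each profile of opinions a vector $f\ge0$ with $f(N)\le1$. It is *budget balanced* if always $f(N)=1$. Its *loss* is the least $\epsilon$ such that $f(S)\ge(1-\epsilon)c$ for every profile and every supported claim.

Equivalently, $f$ lies in the multiplicative $\epsilon$-core of the game that values each sub-coalition at the $\gamma$-quantile of the opinions about it.

**Proposition 1.** *The rule $\phi(\hat v)$ has loss at most $\gamma$. Every rule has loss at least $\gamma-\max_jt_j$.*

*Proof.* The first statement follows from (1). For the second, take $v_j=e_j$ for all $j$ and order the players by decreasing $f_j/t_j$. Let $T$ be the longest initial segment with $t(T)\le\gamma$. The claim $(N\setminus T,1)$ is supported, and $f(N\setminus T)\le1-t(T)\le1-\gamma+\max_jt_j$. ∎

### C. Opinion exchange on a network

Let $G$ be a connected undirected graph on $N\cup\{0\}$, where node $0$ is the investor. A *protocol* prescribes a strategy for every node. In finitely many synchronous rounds, nodes send arbitrary messages to their neighbors. They may use independent private randomness, but have no signatures or secrets shared in advance. The investor, who is committed to her strategy, then chooses nonnegative payoffs with sum at most $1$. Each player maximizes her expected payoff, and lying costs nothing.

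**Definition 2.** A protocol is *truthful* if it is an ex post equilibrium: at every profile of opinions, no player gains by deviating alone. Its expected payoffs define a rule. We write $\epsilon^*=\epsilon^*(G,t,\gamma)$ for the infimum of the loss over all truthful protocols.

Player $i$ *controls* player $j$ if $i$ lies on every path from $j$ to $0$. In particular, everyone controls herself. Let $D_i$ be the set controlled by $i$, and put $D_0=N$. Player $i$ is a *gatekeeper* if $D_i\neq\{i\}$, that is, if she is a cut vertex. The *depth* $d_j\ge1$ is the number of players who control $j$.

The controllers of $j$ occur in the same order on every simple path from $j$ to $0$. The first one after $j$ is her *parent*; if there is none, her parent is $0$. This defines a tree in which $D_i$ consists of $i$ and her descendants. No third node separates a player from her parent in $G$.

The results depend on the network through
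$$\tau=\max_{i\in N}t(D_i),\qquad \nu=t(\{j:d_j=1\}),\qquad \Gamma(x)=\sum_jt_jx^{d_j+1}.$$
The function $\Gamma$ is an increasing bijection of $[0,1]$. Without gatekeepers, $\tau=\max_jt_j$, $\nu=1$ and $\Gamma(x)=x^2$. In that case $\tau\to0$ is the vanishing-influence condition of Golub and Jackson [13].

**Definition 3.** A rule is *$G$-impartial* if, for every $i\in N$, the payoff $f_i$ does not depend on the opinions of the players in $D_i$.

The next lemma uses standard simulation and two-path arguments; compare [11].

**Lemma 1.** *A rule arises from a truthful protocol if and only if it is $G$-impartial.*

*Proof.* Let two profiles differ only in $D_i$. No edge joins $D_i\setminus\{i\}$ to a node outside $D_i$. At the first profile, player $i$ can therefore ignore the real members of $D_i$ and simulate all of $D_i$ with the opinions of the second. She then receives her expected payoff at the second profile. Applying the equilibrium condition in both directions shows that the two payoffs are equal.

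Conversely, let $f$ be $G$-impartial. By Menger's theorem, each player is adjacent to her parent or joined to her parent by two internally disjoint paths. In order of decreasing depth, each $j$ sends the list of opinions in $D_j$ to her parent, along the edge or along both paths. A parent who receives a missing, ill-formed or conflicting list sends an error symbol in place of her own list. The investor pays nothing if she finds an error, and applies $f$ otherwise.

A single deviator $i$ can alter at most one copy of a transmission of which she is not an endpoint. So she either causes an error or changes only entries belonging to $D_i$. Neither raises her payoff. ∎

The investor withholds payment only off the equilibrium path. If all players report to her directly, she never needs to, and truth-telling is a best response to any reports.

## III. Stability with strategic players

### A. Enforcing truthful information exchange

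Two approaches suggest themselves: keep the average opinion fixed, as in [1], or ignore self-claims, as in [6]. Each gives up at least one half, however many players there are.

**Proposition 2.** *(i) If a $G$-impartial rule always satisfies $f\ge\lambda\phi(\hat v)$, then $\lambda\le1/2$.*

*(ii) Suppose that, on strictly positive additive opinions, a rule depends on each $p^j$ only through the ratios $p^j_i/p^j_l$ with $i,l\neq j$. Then its loss is at least $1/2$, even for $\gamma=0$.*

*Proof.* (i) Let $v_j=e_{j+1}$, with indices modulo $n$. Player $i$ would have the same payoff with the opinion $e_i$, so $f_i\ge\lambda(t_i+t_{i-1})$. Summing gives $2\lambda\le1$.

(ii) Split $N$ into nonempty sets $A$ and $B$, and let $\delta\in(0,1)$. For each $j$ choose a strictly positive distribution $q^j$ on $N\setminus\{j\}$ that gives at least $1-\delta$ to the side not containing $j$. Let $p^j=\alpha_je_j+(1-\alpha_j)q^j$. If $\alpha_j=1-\delta$ on $A$ and $\alpha_j=\delta$ on $B$, everyone values $A$ at $(1-\delta)^2$ or more. With the self-claims interchanged, everyone values $B$ that highly. The rule gives the same payoffs in both cases, and one side receives at most $1/2$. Let $\delta\to0$. ∎

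We therefore let the weight of an opinion depend on its content. Throughout, $\rho=1-\epsilon$.

**Lemma 2.** *Suppose that at every profile there are weights $0\le w\le t$, with $W=w(N)>\gamma$, such that*
$$f\ge\frac{\rho}{W-\gamma}\sum_jw_jp^j.\tag{2}$$
*Then $f$ has loss at most $\epsilon$. Moreover $f\ge\rho\,\phi(\bar v)$ for the consensus opinion $\bar v=\sum_jw_jv_j/W$.*

*Proof.* The players who accept a supported claim $(S,c)$ have weight at least $W-\gamma$. By (1), $\sum_jw_jp^j(S)\ge c(W-\gamma)$. The last statement follows from linearity of $\phi$. ∎

**Theorem 1.** *On any network with $\epsilon:=\sqrt{(\gamma+\tau)/\nu}<1$, there is a budget balanced $G$-impartial rule with loss at most $\epsilon$. It pays every player at least $1-\epsilon$ times her Shapley value in one weighted average of the opinions.*

*Proof.* Fix a player $r$ of depth one. Her opinion will be ignored and she will receive the remainder, a familiar way of balancing a budget [14]. Let $V$ be the set of the other players of depth one, called voters. It is nonempty because $\nu>\tau$. Put $w_j=0$ for $j\notin V$, and
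$$w_j=\frac{\epsilon\,t_j}{\epsilon+\rho\,\alpha_j}\qquad(j\in V).\tag{3}$$
For a voter $j$ we have
$$\epsilon t_j\le w_j\le t_j,\qquad w_j\alpha_j\le\epsilon t_j,\qquad \rho w_j(1-\alpha_j)=w_j-\epsilon t_j.$$

Replace each voter's award to herself by the constant $\epsilon t_i$, and define
$$y_i=\epsilon t_i\mathbf 1_{i\in V}+\sum_{j\neq i}w_jp^j_i\ \ge\ \sum_jw_jp^j_i.$$
The normalizing constant is
$$Z:=\rho\,y(N)=\sum_{j\in V}(\rho\epsilon t_j+w_j-\epsilon t_j)=W-\epsilon^2(\nu-t_r)>0.$$
Let $Z_i=Z-w_i+t_i$ for voters and $Z_i=Z$ for the other players. The rule is
$$f_i=\frac{\rho\,y_i}{Z_i}\quad(i\neq r),\qquad f_r=1-\sum_{i\neq r}f_i.\tag{4}$$

Only the opinions of voters are used, and $D_i$ contains no voter other than possibly $i$. Neither $y_i$ nor $Z_i$ involves the opinion of $i$. Hence the rule is $G$-impartial.

Since $Z_i\ge Z$, we have $f_r\ge\rho y_r/Z$. So $f_i\ge\rho y_i/Z_i\ge0$ for every $i$. Finally,
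$$Z_i\le W-\epsilon^2\nu+\epsilon^2\tau+\rho\tau\le W-\epsilon^2\nu+\tau=W-\gamma.$$
This proves (2), and Lemma 2 applies. ∎

*Remark 1.* The proof uses only (1). It therefore applies to any nonnegative normalized games with nonempty cores, with a core allocation in place of the Shapley value. Each voter needs to report only $n$ numbers.

*Remark 2.* The rule can also be made to reproduce a unanimous division exactly, as the rules of [6] do. Suppose there are no gatekeepers and $2\tau\le\gamma<1-3\tau$, so that $|V|\ge5$. Pay voter $i$ the amount $q_i$ if all other voters have the same Shapley value $q$. Pay her $\min\{q_i,f_i\}$ if all but exactly one of them do, and $f_i$ otherwise. Player $r$ receives the remainder.

This rule is impartial, and it differs from (4) only when at most two voters depart from a common $q$. With at most one departure each voter gets at most $q_i$, and with two she gets at most $f_i$. Hence every player, including $r$, gets at least $\min\{q_i,f_i\}$. This is at least $\rho q_i$ by (2), since $\gamma\ge2\tau$. Every supported claim has $c\le q(S)$, since $1-3\tau>\gamma$. The loss is therefore still at most $\epsilon$.

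### B. Limits of truthful exchange

For the lower bound we draw a random sub-coalition that nearly everyone regards as responsible for the whole value. The only evidence that a given player belongs to it passes through her own hands.

**Theorem 2.** *For every network, every influence vector and every $\gamma\in(0,1)$,*
$$\epsilon^*\ge\Gamma^{-1}(\gamma)\left(1-2\sqrt{\tau/\gamma}\right).$$
*The bound holds even if opinions are restricted to $e_1,\dots,e_n$ and only claims with $c=1$ count.*

*Proof.* Put $s=\sqrt{\tau/\gamma}$ and assume $s<1/2$, since otherwise there is nothing to prove. Then there are at least two players of depth one. List them cyclically as $r_1,\dots,r_m$, and set $\pi(j)=r_{a+1}$ for $j\in D_{r_a}$. Note that $\pi(j)$ does not control $j$.

Let $\eta=(1-s)\Gamma^{-1}(\gamma)$. Put each player in a set $H$ independently with probability $\eta$, and let $S=N\setminus H$. If some member of $S$ controls $j$, give $j$ the opinion $e_i$, where $i$ is the least such member. Otherwise give her the opinion $e_{\pi(j)}$.

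Player $j$ disputes the claim $(S,1)$ exactly when $\pi(j)$ and all her $d_j$ controllers lie in $H$. Let $X(H)$ be the total influence of the disputing players. All exponents in $\Gamma$ are at least $2$, so
$$\mathbb EX=\Gamma(\eta)\le(1-s)^2\gamma.$$
Define $\psi(H)=(\gamma-X(H))^+$. Then
$$\mathbb E\psi\ge\gamma-\mathbb EX\ge2\gamma s(1-s).\tag{5}$$
Adding $i$ to $H$ creates new disputing players only in $D_i$ and in $\pi^{-1}(i)$. Each of these sets has influence at most $\tau$, so $\psi(H\cup\{i\})\ge\psi(H)-2\tau$.

Now evaluate a $G$-impartial rule $f$ with loss $\epsilon$ at this random profile. Whether $i\in H$ affects only opinions in $D_i$, and so does not affect $f_i$. Therefore
$$\mathbb E[f(H)\psi]=\eta\sum_i\mathbb E\big[f_i\,\psi(H\cup\{i\})\big]\ge\eta\,\mathbb E\big[f(N)(\psi-2\tau)\big].$$
Whenever $\psi>0$, the claim $(S,1)$ is supported. Since $f(S)=f(N)-f(H)$ and $f(N)\le1$,
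$$(1-\epsilon)\,\mathbb E\psi\le\mathbb E[f(S)\psi]\le\mathbb E\big[f(N)\big((1-\eta)\psi+2\eta\tau\big)\big]\le(1-\eta)\,\mathbb E\psi+2\eta\tau.$$
By (5) and $\tau=\gamma s^2$,
$$\epsilon\ge\eta\left(1-\frac{s}{1-s}\right)=(1-2s)\,\Gamma^{-1}(\gamma).$$
Lemma 1 transfers the bound to all truthful protocols. ∎

**Corollary 1** (Square-root law). *(i) On every network without gatekeepers,*
$$\sqrt\gamma-2\sqrt\tau\ \le\ \epsilon^*\ \le\ \sqrt{\gamma+\tau}.$$

*(ii) Fix $\gamma\in(0,1)$ and any sequence of networks and influence vectors with $\tau\to0$. Then $\liminf\epsilon^*\ge\sqrt\gamma$, and $\epsilon^*\to\sqrt\gamma$ if and only if $\nu\to1$.*

*Proof.* Part (i) combines Theorems 1 and 2. For (ii), the number $x=\Gamma^{-1}(\gamma)$ satisfies
$$\gamma\le\nu x^2+(1-\nu)x^3=x^2\big(1-(1-\nu)(1-x)\big).$$
So $x\ge\sqrt\gamma$, and Theorem 2 gives $\epsilon^*\ge x-o(1)$. If $\epsilon^*\to\sqrt\gamma$, then $x\to\sqrt\gamma<1$, and the display forces $\nu\to1$. The converse is Theorem 1. ∎

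The rule (4) uses no prior. For a suitable prior, knowing it and requiring only Bayesian equilibrium does not improve the leading term.

**Proposition 3.** *Let $\sqrt\gamma>\tau^{1/3}$. There is a prior with independent opinions under which every Bayes–Nash equilibrium of every protocol has loss at least $\sqrt\gamma-2\tau^{1/3}$ on the support of the prior.*

*Proof.* Draw $H$ as above, now with $\eta=\sqrt\gamma-\tau^{1/3}$. Player $j$ holds $e_{j+1}$ (indices modulo $n$) if $j\in H$, and $e_j$ otherwise. Her two types have the same beliefs and can imitate each other, so they have the same expected payoff. Hence $\mathbb Ef(S)\le1-\eta$ for $S=N\setminus H$.

The influence disputing $(S,1)$ is $X=\sum_jt_j\mathbf 1_{\{j,j+1\}\subseteq H}$, with mean $\eta^2$. Each term is correlated with at most two others, so $\operatorname{var}X\le3\tau\eta^2$. Since $\gamma-\eta^2\ge2\eta\tau^{1/3}$, Chebyshev's inequality gives $\mathbb P(X>\gamma)\le\tau^{1/3}$. A loss of $\epsilon$ implies $\mathbb Ef(S)\ge1-\epsilon-\tau^{1/3}$. Thus $\epsilon\ge\eta-\tau^{1/3}$. ∎

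### C. Unanimous claims

For $\gamma=0$, honest averaging has no loss and Theorem 2 gives no information. A different argument shows that a loss remains.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for $\gamma=0$ and every network with exactly $m\ge6$ players of depth one,*
$$\frac{c_0}{\sqrt{m\ln m}}\le\epsilon^*\le\frac1{\sqrt m}.$$

*Proof.* When $\gamma=0$, the loss does not depend on $t$. Applying Theorem 1 with $\tau=1/m$ and $\nu$ arbitrarily close to $1$ gives the upper bound.

For the lower bound, restrict to additive opinions concentrated on the players of depth one, and let every other player copy her controller of depth one. By Lemma 1, a truthful protocol with loss $\epsilon$ then gives an impartial rule on $m$ players with loss at most $\epsilon$. We call this set of players $N$. Averaging over permutations, we may assume that the rule commutes with relabeling. Applying the loss bound to a set $T$ and to its complement gives
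$$\min_jp^j(T)-\epsilon\le f(T)\le\max_jp^j(T)+\epsilon.\tag{6}$$

Take an even $K\ge2$ with $2K+2\le m$. Partition $N$ into $\{z\},A,B,C$ with $|A|=|B|=K$. Let $a$ and $b$ be the uniform distributions on $A$ and $B$, and let $g^l=(e_z+e_l)/2$ for $l\in C$. Only these opinions will be used. If $A'\subset A$ and $B'\subset B$ have size $K/2$, each of these opinions values $\{z\}\cup A'\cup B'$ at exactly $1/2$. Hence
$$|f_z+f(A')+f(B')-\tfrac12|\le\epsilon.\tag{7}$$
Adding the same bound for the complementary halves gives
$$|2f_z+f(A)+f(B)-1|\le2\epsilon.\tag{8}$$

*Step 1.* Let each $l\in C$ hold $g^l$, and let everyone else hold $a$. Each member of $C$ is paid $f(C)/|C|$. If one of them switches to $a$, she keeps this payoff and becomes interchangeable with the members of $B$. No opinion then gives these $K+1$ players anything, so by (6) they receive at most $\epsilon$ together. Thus $f(C)\le\epsilon m/K$ at the profile before the switch. At that profile, (8) and $f(N)\ge1-\epsilon$ give
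$$f_z\le f(C)+3\epsilon\le\epsilon(m/K+3).$$

*Step 2.* From that profile, let $z$ switch to one of the opinions $g^l$, and call the result $P_0$. Her payoff is unchanged, and $f(B)\le\epsilon$ by (6). So (8) gives
$$f(A)\ge1-\epsilon(9+2m/K)\quad\text{at }P_0.\tag{9}$$

*Step 3.* Let $P_k$ be obtained from $P_0$ by switching $k$ members of $A$ to $b$. For $k\ge1$, let $x_k$ be the payoff of a switched member at $P_k$. By impartiality, an unswitched member receives $x_{k+1}$ at $P_k$.

For $0<k<K$, choose two halves of $A$ that differ by exchanging $\min\{k,K-k\}$ switched members for as many unswitched ones. By (7),
$$|x_{k+1}-x_k|\le\frac{2\epsilon}{\min\{k,K-k\}}.$$
Summing gives $|x_K-x_1|\le4\epsilon(1+\ln K)$.

At $P_0$ we have $f(A)=Kx_1$. At $P_K$ the sets $A$ and $B$ are interchangeable, so $Kx_K\le1/2$. With (9),
$$\tfrac12\le\epsilon\big(9+2m/K+4K(1+\ln K)\big).$$
Choosing $K$ of order $\sqrt{m/\ln m}$ completes the proof. ∎

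## IV. Hierarchical networks

The rule (4) ignores everyone behind a gatekeeper. In a hierarchy those players may hold nearly all the influence, and Theorem 1 then gives nothing. This section shows that the bound of Theorem 2 is still asymptotically attained when the hierarchy branches widely.

Each player is given an allowance that the opinions under her control cannot change. She also has an internal price for awards made to her by those opinions, chosen so that the awards fit within the allowance.

### A. Choosing a price continuously

The choice of price must be insensitive to any one subordinate. The next lemma provides such a choice.

**Lemma 3.** *Fix an integer $M\ge1$ and $U>0$. For $u=(u_0,\dots,u_{M-1})\in[0,U]^M$ put $u_M=0$. There is a probability vector $q(u)=(q_0,\dots,q_M)$, strictly positive and continuous in $u$, such that*
$$\sum_kq_ku_k\le1,\qquad\sum_kq_k\frac kM(u_k-1)\ge-\frac2M.\tag{10}$$

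*Proof.* Let $k$ be the least index with $u_k\le1$. If $k=0$, put all the mass on $0$. Otherwise mix $k-1$ and $k$ so that the first sum equals $1$. The second sum is then $q_k(u_k-1)/M\ge-1/M$. In either case, moving a small proportion of the mass to index $M$ makes both inequalities strict.

The product of the positive parts of the two slacks in (10) is jointly continuous in $(u,q)$. For each $u$ it therefore has a positive integral over the simplex. Let $q(u)$ be the barycenter of the simplex with respect to this density. It is continuous and strictly positive, and it satisfies the linear inequalities (10). ∎

### B. An asymptotically optimal rule

**Theorem 4.** *For every integer $L\ge1$ and every $\delta>0$ there is $\beta>0$ with the following property. Suppose all depths are at most $L$, and $t(D_h)\le\beta\,t(D_i)$ whenever $i\in N\cup\{0\}$ is the parent of $h$. Then for every $\gamma\in[0,1)$ there is a budget balanced $G$-impartial rule with loss at most $\Gamma^{-1}(\gamma)+\delta$.*

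*Proof.* Let $\epsilon=\Gamma^{-1}(\gamma)+\delta$. We may assume $\epsilon<1$. Put
$$M=\lceil4/\delta\rceil,\qquad\theta=\epsilon-2/M\ge\Gamma^{-1}(\gamma)+\delta/2,\qquad U=M(2/\delta)^L.$$
Take $q$ from Lemma 3. Let $\omega$ be the maximum of $|\ln q_k(u)-\ln q_k(u')|$ over all $k$ and all $u,u'$ with $\|u-u'\|_\infty\le U\beta$. It depends only on $L,\delta,\beta$, and by compactness $\omega\to0$ as $\beta\to0$.

A *price vector for $i$* is a vector $\mu$ with $\mu_l\in\{0,1/M,\dots,1-1/M\}$ for the controllers $l\neq i$ of $i$, and $\mu_l=\rho$ for all other players. Write $\kappa(\mu)=1-\max_l\mu_l$, and note that $\kappa(\mu)\ge1/M$.

For every player $i$ and every price vector $\mu$ for $i$, we construct a pair of nonnegative vectors $(w,y)$. The pair depends only on the opinions in $D_i$, and has three properties.

- **(a)** $w\le t$, $w$ vanishes outside $D_i$, and $y\ge\sum_jw_jp^j$, with equality in the coordinates outside $D_i$.
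- **(b)** $w(N)-\mu\cdot y\ge\kappa(\mu)\sum_{j\in D_i}t_j\theta^{\,d_j-d_i+1}$.
- **(c)** For $l\in D_i$, changing the opinions in $D_l$ multiplies $y_l$ by at most $e^{(d_l-d_i)\omega}$.

*Step 1: construction.* Suppose the pairs have been built for the children of $i$, if she has any. Her allowance is
$$R=\kappa(\mu)\sum_{j\in D_i}t_j\theta^{\,d_j-d_i}\ \ge\ t(D_i)/U.$$
For $0\le k<M$, let $\mu^k$ be $\mu$ with coordinate $i$ replaced by $k/M$. This is a price vector for each child of $i$. Let $(w^k,y^k)$ be the sum of $(t_ie_i,\,t_ip^i)$ and the children's pairs at $\mu^k$. Put $(w^M,y^M)=(0,0)$.

Let $u_k=y^k_i/R$. By (a), each child $h$ contributes at most $t(D_h)$ to $y^k_i$, so $u_k\in[0,U]$. With $q=q(u)$, define
$$w=\sum_kq_kw^k,\qquad y_l=\sum_kq_ky^k_l\quad(l\neq i),\qquad y_i=R.$$

*Step 2: verification.* The first inequality of (10) gives $R\ge\sum_kq_ky^k_i$. Together with (a) for the children, this proves (a).

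For (b), observe that
$$\kappa(\mu^k)\ge\min\{\kappa(\mu),1-k/M\}\ge(1-k/M)\,\kappa(\mu).$$
The opinion of $i$ contributes $t_i(1-\mu^k\cdot p^i)\ge t_i\kappa(\mu^k)$ to $w^k(N)-\mu^k\cdot y^k$. Adding (b) for the children, who have depth $d_i+1$, gives
$$w^k(N)-\mu^k\cdot y^k\ge(1-k/M)R.$$
Equivalently,
$$w^k(N)-\sum_{l\neq i}\mu_ly^k_l\ge R\Big(1+\frac kM(u_k-1)\Big).$$
This also holds for $k=M$, where both sides vanish. Average with the weights $q_k$, use the second inequality of (10), and subtract $\mu_iy_i=\rho R$. We obtain
$$w(N)-\mu\cdot y\ge(1-2/M-\rho)R=\theta R,$$
which is (b).

Property (c) is clear for $l=i$, because $R$ does not depend on any opinion. Let $l\in D_h$ for a child $h$, and change the opinions in $D_l$. Only the pairs of $h$ change. Each $y^k_i$ therefore moves by at most $t(D_h)\le\beta t(D_i)$. So each $u_k$ moves by at most $U\beta$, and each $q_k$ is multiplied by at most $e^\omega$. By induction, each $y^k_l$ is multiplied by at most $e^{(d_l-d_i-1)\omega}$. This proves (c).

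*Step 3: the rule.* Fix a player $r$ of depth one. Let $(w,y)$ now be the sum of the pairs of the other players of depth one, at the constant price vector $\rho$. Put $W=w(N)$ and $\sigma=\frac12(\delta/2)^{L+1}$, and assume $\beta\le\sigma$.

The polynomial $\Gamma$ is superadditive on nonnegative numbers, so $\Gamma(\theta)\ge\gamma+2\sigma$. Here $\kappa=\epsilon\ge\theta$, and (b) gives
$$W-\rho\,y(N)\ge\Gamma(\theta)-t(D_r)\ge\gamma+\sigma.$$
Thus $\sigma\le W-\gamma\le1$, and the vector $x=\rho y/(W-\gamma)$ satisfies $x(N)\le1-\sigma$.

Let $\bar x_l$ be the supremum of $x_l$ over all opinions in $D_l$, with the other opinions held fixed. Changing the opinions in $D_l$ multiplies $y_l$ by at most $e^{L\omega}$ and moves $W$ by at most $\beta$. Hence
$$\sum_l\bar x_l\le e^{L\omega}(1+\beta/\sigma)(1-\sigma).$$
The right side is at most $1$ once $\beta$ is small in terms of $L$ and $\delta$.

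Pay $f_l=\bar x_l$ to each $l\neq r$, and give the remainder to $r$. No opinion in $D_r$ is used, so the rule is budget balanced and $G$-impartial. It satisfies $f\ge x$, and hence (2) by (a). Lemma 2 completes the proof. ∎

**Corollary 2.** *Fix $\gamma\in(0,1)$. Consider networks of bounded depth in which the largest ratio $t(D_h)/t(D_i)$, over children $h$ and their parents $i\in N\cup\{0\}$, tends to zero. Then $\epsilon^*-\Gamma^{-1}(\gamma)\to0$. In particular, on the complete $b$-ary tree of depth $L$ rooted at the investor, with equal influence,*
$$\lim_{b\to\infty}\epsilon^*=\gamma^{1/(L+1)}.$$

*Proof.* The hypothesis implies $\tau\to0$, so Theorems 2 and 4 and Lemma 1 give the first statement. In the complete tree every ratio is at most $1/b$, and the influence of the leaves tends to $1$. So $\Gamma(x)\to x^{L+1}$ uniformly. ∎

*Remark 3.* The branching hypothesis cannot be replaced by $\tau\to0$. Let the investor have many neighbors, each with one subordinate, and let the subordinates hold influence at least $1-\gamma$. By an independent fair coin, each subordinate assigns the whole value to herself or to her parent. Neither payoff in a pair depends on its coin, so the named players receive at most $1/2$ in expectation. Their claim to everything is supported. Thus $\epsilon^*\ge1/2$, whereas $\Gamma^{-1}(\gamma)\le\gamma^{1/3}$.

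## V. Real world applications

Equity distribution, the main example of [1], gives the results a direct reading. Each participant submits her assessment, and the investor applies (3) and (4). A participant who claims more for herself receives the same share, but has less say over the shares of the others. Unlike the model of [1], this requires no aversion to lying.

The results also quantify the cost of a reporting structure. Suppose a large partnership wishes to honor every valuation accepted by 99% of its members. With honest members, the worst-case shortfall is 1% of the valuation. With strategic members it is 10% under direct reporting, about 22% under one widely branching layer of managers, and about 32% under two. Giving each member two disjoint routes to the investor restores the 10% figure.

## VI. Conclusions and future work

We have answered the design question of [1] in a worst-case model with costless lying. When no player controls appreciable influence, the least loss compatible with truth-telling tends to $\sqrt\gamma$. For fixed $\gamma\in(0,1)$, such a network attains this limit exactly when almost all influence belongs to players who are not behind a gatekeeper. In widely branching hierarchies of bounded depth, the limit solves $\sum_jt_j\epsilon^{d_j+1}=\gamma$.

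Several questions remain open. The bounds of Theorem 3 differ by a factor of order $\sqrt{\ln m}$, and we do not know the exact order. Remark 3 shows that narrow hierarchies need a different formula. Truth-telling here is only weakly optimal, as Lemma 1 forces, and joint deviations are not treated. Finally, the lower bounds use sharply conflicting opinions, so it would be useful to find the optimal loss under the Gaussian noise model of [1].
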